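# Private Second-Order Stationary Points without Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies second-order stationary points (SOSP) under differential privacy when the population risk is smooth but the individual losses are only Lipschitz. Existing methods have two limitations in this setting: (i) their analyses need every loss to be smooth, and the known substitute costs a number of samples linear in the dimension $d$, and (ii) sampling noise can hold the iterates at a saddle point despite the Gaussian noise added for privacy. We remove both by giving the gradients in each mini-batch random weights from a multivariate Cauchy distribution. We show that a run which fails to escape must nearly satisfy one linear constraint on its noise, and that Cauchy weights prevent the sampling noise from enforcing it. The resulting one-pass algorithm finds an $\alpha$-SOSP from $\tilde O(\sqrt d\,\alpha^{-15/4}+\sqrt d\,\alpha^{-3}/\epsilon)$ samples in $\tilde O(\alpha^{-7/4})$ rounds. It extends to $m$ heterogeneous clients with an untrusted server. At any fixed small accuracy, its sample size per client matches the lower bound $\Omega(\sqrt d/(\sqrt m\,\epsilon))$ up to logarithmic factors.

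## 1 Introduction

Differential privacy (DP) has a familiar price in high dimension: estimating one bounded vector in $\mathbb R^d$ to constant accuracy takes about $\sqrt d/\epsilon$ samples. In non-convex stochastic optimization, the same dependence on $d$ suffices to find first-order stationary points (Arora et al., 2023). It also suffices to find second-order stationary points, which exclude strict saddles (Ganesh et al., 2023; Liu & Talwar, 2024; Tao et al., 2025).

Tao et al. (2025) propose a particularly simple route to an SOSP. Their framework takes a general stochastic gradient oracle, lets the privacy noise push the iterates away from saddle points, and detects an escape from the movement of the model. However, their escape proof assumes that *each loss* is smooth, as do the other results above.

Smoothness often appears only after averaging over the data. For example, consider the absolute error of a non-linear model with three bounded derivatives. Its gradient is discontinuous. Yet the population risk has a Lipschitz Hessian when the labels have a bounded, Lipschitz conditional density.

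For such losses, the two noises in a private gradient compete. With batch size $B$, the privacy noise along the escape direction has order $1/(B\epsilon)$. The sampling noise in that direction can have order $1/\sqrt B$, and its variance can depend arbitrarily on the current model. This leads to our question:

> *If only the population risk is smooth, is the privacy noise still enough to escape saddle points? If it is not, can an SOSP still be found with about $\sqrt d$ samples?*

The best published bound we know without per-sample smoothness is $\tilde O(d\,\alpha^{-4})$ samples, and it is not private (Jin et al., 2021). Improving the number of non-private iterations would not by itself answer the question. An accurate private gradient already consumes $\sqrt d$ records, so in a direct conversion any power of $d$ in the iteration count multiplies this cost.

**Our Contributions.** We answer the first question negatively and the second positively.

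**1. A Limitation of Gaussian Perturbation:** In the parameter regime of Tao et al., private mini-batch SGD can need $\Omega(d^{5/8})$ samples to leave a single saddle point (Proposition 1).

**2. Saddle Point Escape with Cauchy Weights:** We give a framework that needs only bounded, unbiased gradients and batches of size $\tilde O(\sqrt d/\alpha^2)$. It tolerates fresh Gaussian noise of norm nearly $\alpha$ in every round, and its number of rounds is polylogarithmic in $d$ (Theorem 1).

**3. Optimal Dimension Dependence under DP:** We obtain the error rate $\tilde O\big((\sqrt d/n)^{4/15}+(\sqrt d/(n\epsilon))^{1/3}\big)$ and a distributed counterpart (Theorems 2 and 3). To our knowledge, these are the first private SOSP guarantees for non-smooth losses that are non-trivial when $n\ll d$. Their sample complexity has the optimal dependence on $d$ (Theorem 4). We do not claim that the exponents of $\alpha$ are optimal.

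Related work, standard facts and all proofs are in the Appendix.

## 2 Preliminaries

**Notations** We write $\|\cdot\|$ for the Euclidean and operator norms. For a sequence of vectors $\phi=(\phi_t)$, let $\|\phi\|_1:=\sum_t\|\phi_t\|$. The notation $\tilde O$ hides polylogarithmic factors. In error rates, it also hides the constants $G,M,\rho,U$ below.

**Stochastic Optimization** Let $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ be the population risk on $\mathbb R^d$. We access a loss through a measurable (sub)gradient $g(x;z)$, which need not be continuous in $x$.

**Assumption 1.** For all $x$ and $z$, $\|g(x;z)\|\le G$. For all $x$, $\mathbb E_{z\sim\mathcal D}\,g(x;z)=\nabla F(x)$.

**Assumption 2.** We have $\|\nabla^2F\|\le M$, the Hessian $\nabla^2F$ is $\rho$-Lipschitz, and the initial point satisfies $F(x_{\rm init})-\inf F\le U$.

**Definition 1** ($\alpha$-SOSP). A point $x$ is an $\alpha$-SOSP if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\sqrt{\rho\alpha}\,\mathbf I_d$.

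Throughout, we assume $\alpha\le G$ and $\sqrt{\rho\alpha}\le M$.

**Distributed Learning** Client $j\in[m]$ holds $n$ independent records from $\mathcal D_j$, and $\mathcal D=\frac1m\sum_j\mathcal D_j$. The local distributions may differ arbitrarily, and the local risks need not be smooth. The centralized setting is $m=1$.

**Differential Privacy** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one record. We take $\epsilon,\delta\in(0,1)$.

**Definition 2** (ICRL-DP). Consider a protocol in which each client uses its own data, its own independent randomness and the earlier messages. It satisfies $(\epsilon,\delta)$ inter-client record-level DP if its transcript, consisting of all messages and the server's randomness, is $(\epsilon,\delta)$-DP with respect to each client's dataset.

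## 3 Gaps and Limitations in Existing Analyses

**Reliance on Smooth Losses** The escape proof of Tao et al. couples two runs and bounds the difference of their sampling noises by $M$ times their distance. This bound fails under Assumption 1.

The alternative analysis of Jin et al. (2021) makes the Gaussian noise dominate the sampling noise in every direction. Its per-coordinate standard deviation $r$ must then be at least of order $G/\sqrt B$. Keeping the total noise $r\sqrt d$ below $\alpha$ requires $B\gtrsim dG^2/\alpha^2$.

**Trapping by Sampling Noise** The difficulty also affects the algorithm itself. Consider Gaussian-perturbed SGD with fresh batches:

$$x_{t+1}=x_t-\eta\Big(\frac1B\sum_{i=1}^Bg(x_t;z_{t,i})+\xi_t\Big),\qquad \xi_t\sim\mathcal N(0,r^2\mathbf I_d).\tag{1}$$

**Proposition 1.** For every $\eta\le1$ and $B\ge16$ there is an instance with $G=2$ and $M=\rho=U=1$ with the following property. Run (1) from the origin for $T$ steps in total, with arbitrary restarts at the origin. Then the probability of visiting a $10^{-6}$-SOSP is at most $\frac T2(r\sqrt B)^{1/2}$.

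See the proof in Appendix C. The framework of Tao et al. has error at least $r\sqrt d$, so it needs $r\le d^{-1/2}$. The Gaussian mechanism sets $r\ge1/B$, so $B\ge\sqrt d$. Success with probability $1/2$ therefore takes $TB\ge d^{1/4}B^{3/4}\ge d^{5/8}$ samples.

## 4 Perturbed SGD with Cauchy Weights

The trap in Proposition 1 works because a martingale whose variance shrinks near zero tends to be drawn to zero. In other words, the logarithm of its magnitude has negative drift. Cauchy increments behave differently: for a standard Cauchy variable $\mathsf C$,

$$\mathbb E\ln|y+s\mathsf C|=\tfrac12\ln(y^2+s^2)\ge\ln|y|\qquad\text{for every scale }s.$$

We do not know the escape direction or the noise level along it. Random weights on the sample gradients solve this problem, because they produce a Cauchy perturbation of sufficient scale in every direction at once.

### 4.1 Our Approach: A Cauchy-Weighted Gradient Oracle

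Let $\iota$ be an integer logarithmic factor. We set

$$\begin{gathered}\eta=\frac1M,\qquad N=\iota^2\left\lceil\frac{2\sqrt M}{(\rho\alpha)^{1/4}}\right\rceil,\qquad R=\frac1{\iota\rho\eta N^2},\qquad \chi=\frac R{\eta N^2},\qquad J=N\chi,\\ Q=\iota^4,\qquad K=\left\lfloor\frac{6U}{R\chi}\right\rfloor+1,\qquad T=KQN.\end{gathered}\tag{2}$$

Since $4\iota^4\le\eta N^2\sqrt{\rho\alpha}\le9\iota^4$, we have $R=\tilde\Theta(\sqrt{\alpha/\rho})$ and $\chi=\tilde\Theta(\alpha)$. We also have

$$2\chi\le\alpha,\qquad 2\rho R\le\sqrt{\rho\alpha},\qquad \eta J=\frac RN,\qquad \eta\rho R=\frac1{\iota N^2}.\tag{3}$$

The algorithm works in *attempts* of at most $N$ rounds. For each attempt, draw independent standard normals $Z_{t,i}$ for $0\le t<N$ and $0\le i\le B$, and put

$$\theta_t=1/|Z_{t,0}|,\qquad w_{t,i}=\theta_tZ_{t,i}\quad(1\le i\le B).$$

The weights are *admissible* if $\sum_t\theta_t\le\iota^4N$ and $|Z_{t,i}|\le\iota$ for all $t$ and all $i\ge1$. We redraw until this holds. Admissible weights satisfy $|1+3w_{t,i}|\le W:=4\iota^5N$.

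Each round takes $B$ fresh independent records whose distributions average to $\mathcal D$, and computes

$$\hat g_t=\frac1B\sum_{i=1}^B(1+3w_{t,i})\,g(x_t;z_{t,i})+\xi_t,\qquad\xi_t\sim\mathcal N(0,r^2\mathbf I_d).\tag{4}$$

The noise $\xi_t$ is independent of everything else. In particular, its variance does not depend on the weights.

---

**Algorithm 1:** Cauchy-Weighted SGD with Momentum

Set the anchor $\tilde x\leftarrow x_{\rm init}$. Repeat the following *phase* at most $K$ times.

1. **For** each of $Q$ attempts:
   - Draw admissible weights and $p\sim\mathcal N(0,\mathbf I_d/(\iota^2d))$. Set $x_0\leftarrow\tilde x$ and $u_0\leftarrow0$.
   - **For** $t=0,\dots,N-1$:
     - Compute $\hat g_t$ by (4).
     - Set $u_{t+1}\leftarrow u_t-\eta(\hat g_t+Jp\,\mathbb 1_{t=0})$ and $x_{t+1}\leftarrow x_t+u_{t+1}$.
     - **If** $\|u_{t+1}\|>R/N$, the attempt *escapes*: set $\tilde x\leftarrow(x_t+x_{t+1})/2$ and begin the next phase.
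2. If no attempt escaped, **return** $\bar x=\frac1N\sum_{t<N}x_t$ from the last attempt.

If all $K$ phases end in an escape, return $\tilde x$.

---

As in Tao et al., the decision to stop depends only on the movement of the model. No Hessians, function values or private selection are needed. Momentum shortens the attempts, which also reduces the largest weight.

### 4.2 Error Rate Analysis for Algorithm 1

Let $\omega\in(0,1)$ be the failure probability and $C_0$ a sufficiently large absolute constant. We assume

$$B\ge\frac{\iota^{12}G^2\sqrt d}{\chi^2},\qquad 0\le r\le\frac{\chi}{\iota\sqrt d},\qquad \iota\ge\max\Big\{C_0,\ 2\ln\frac{TB}\omega\Big\}.\tag{5}$$

**Definition 3** (Confined Sequence). Fix an anchor $\tilde x$. A sequence $\phi=(\phi_0,\dots,\phi_{N-1})$ generates the trajectory

$$x_0=\tilde x,\quad u_0=0,\quad u_{t+1}=u_t-\eta(\nabla F(x_t)+J\phi_t),\quad x_{t+1}=x_t+u_{t+1}.$$

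We call $\phi$ *confined* if $\|u_t\|\le R/N$ for all $t\le N$.

For the analysis, we continue every attempt for all $N$ rounds with fresh samples. An attempt then follows Definition 3 with

$$\phi_t=e_t+\xi_t/J+p\,\mathbb 1_{t=0},\qquad e_t:=\big(\hat g_t-\xi_t-\nabla F(x_t)\big)/J.\tag{6}$$

It escapes exactly when $\phi$ is not confined.

Call the anchor *unstable* if $\lambda_{\min}(\nabla^2F(\tilde x))\le-\sqrt{\rho\alpha}/2$, and let $v$ be a unit eigenvector for this eigenvalue. Our first lemma is deterministic. It says that confined sequences satisfy a linear constraint up to a *quadratic* error. No spectral gap is assumed.

**Lemma 1** (Constraint on Confined Sequences). Let $\tilde x$ be unstable and let $\phi'$ be confined. There are vectors $v_0,\dots,v_{N-1}$, with $\|v_t\|\le2$ and $\langle v_0,v\rangle\ge3/4$, such that every confined $\phi$ satisfies

$$\Big|\sum_t\langle v_t,\phi_t-\phi'_t\rangle\Big|\le\frac14\min\big\{\|\phi-\phi'\|_1,\ \|\phi-\phi'\|_1^2\big\}+3Ne^{-\iota}.$$

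See the proof in Appendix D.1. The quadratic error explains the batch size. The perturbation $p$ shifts the constraint by about $d^{-1/2}$, so we can afford sampling error of about $d^{-1/4}$. That error is still large enough to cancel the shift. The next lemma shows that, with our weights, it cannot do so reliably.

**Lemma 2** (Cauchy Weights). Let $\ell>0$, and let $a_1,\dots,a_B$ be independent random variables with $|a_i|\le\ell/5$. Let $w_i=Z_i/|Z_0|$, where $Z_0,\dots,Z_B$ are independent standard normals, independent of the $a_i$. Put $X=\sum_i(a_i-\mathbb Ea_i)+3\sum_iw_ia_i$. Then for every $y\in\mathbb R$,

$$\mathbb E\ln\big((y+X)^2+\ell^2\big)\ge\ln(y^2+\ell^2).$$

Lemma 2 is proved in Appendix D.2. Together with the following bound on the noise, it gives the escape guarantee.

**Lemma 3** (Gradient Estimation Error). In every attempt, $\|\phi\|_1\le1/8$ with probability at least $1-8Ne^{-\iota}$.

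**Lemma 4** (Escaping Saddle Points). An attempt from an unstable anchor escapes with probability at least $\iota^{-3}$.

The proofs are in Appendices D.3 and D.4. It remains to show that both outcomes of an attempt are useful.

**Lemma 5** (Descent Lemma). Suppose $\|\phi\|_1\le1/8$. If the attempt escapes, the new anchor decreases $F$ by at least $R\chi/6$. Otherwise $\|\nabla F(\bar x)\|\le2\chi$ and $\|\bar x-\tilde x\|\le R$.

**Theorem 1.** Under Assumptions 1 and 2, with parameters satisfying (2) and (5), Algorithm 1 returns an $\alpha$-SOSP with probability at least $1-\omega$. It uses at most

$$T=\tilde O\Big(\big(1+U\rho^{1/2}\alpha^{-3/2}\big)\,M^{1/2}(\rho\alpha)^{-1/4}\Big)$$

rounds.

See Appendix D.5 for Lemma 5 and Appendix D.6 for Theorem 1.

**Remark 1.** The privacy noise plays no part in the escape. The proof conditions on it and uses only its size and its independence from the other randomness. The $\tilde O(\alpha^{-7/4})$ rounds match perturbed accelerated descent with exact gradients (Jin et al., 2018), and improve on the $\tilde O(\alpha^{-5/2})$ rounds of Tao et al.

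## 5 Error Rate for SOSP under Differential Privacy

For admissible weights, replacing one record changes the weighted average in (4) by at most $2WG/B$. Each record is used once, so the Gaussian mechanism applies directly. We give the parameters for general $m$, since they are used again in Section 6:

$$b=\left\lceil\frac{\iota^{12}G^2\sqrt d}{m\chi^2}+\frac{\iota^7NG\sqrt{d\ln(1.25/\delta)}}{\sqrt m\,\epsilon\chi}\right\rceil,\qquad r_0=\frac{2WG\sqrt{2\ln(1.25/\delta)}}{b\epsilon}.\tag{7}$$

We set $B=mb$ and $r=r_0/\sqrt m$, and let $\iota$ be the smallest integer satisfying the last condition in (5).

**Theorem 2.** Let $m=1$. Under Assumptions 1 and 2, Algorithm 1 with parameters (7) is $(\epsilon,\delta)$-DP. With probability at least $1-\omega$, it finds an $\alpha$-SOSP using $n=\tilde O(\sqrt d\,\alpha^{-15/4}+\sqrt d\,\alpha^{-3}/\epsilon)$ records and one gradient evaluation per record. Equivalently,

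$$\alpha=\tilde O\left(\Big(\frac{\sqrt d}n\Big)^{4/15}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{1/3}\right).$$

**Remark 2.** The factor $\sqrt d$ for escaping and the factor $\sqrt d$ for privacy add in (7), because the same batch pays for both. When every loss is smooth and has a Lipschitz Hessian, better exponents are known, such as $n^{-1/3}+(\sqrt d/(n\epsilon))^{1/2}$ (Liu & Talwar, 2024). Theorem 2 becomes non-trivial at the same sample size without those assumptions.

## 6 Application to Distributed Learning

In each round, the server sends $x_t$ and $b$ of the weights to each client. A client checks that its weights satisfy $|1+3w|\le W$. It then returns the weighted average of the gradients of its next $b$ records, plus $\mathcal N(0,r_0^2\mathbf I_d)$ noise. The average of the $m$ replies is exactly the oracle (4).

**Theorem 3.** Under Assumptions 1 and 2, this protocol satisfies $(\epsilon,\delta)$-ICRL-DP. With probability at least $1-\omega$, it finds an $\alpha$-SOSP in $\tilde O(\alpha^{-7/4})$ rounds, where

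$$\alpha=\tilde O\left(\frac1{n^{4/7}}+\Big(\frac{\sqrt d}{mn}\Big)^{4/15}+\Big(\frac{\sqrt d}{\sqrt m\,n\epsilon}\Big)^{1/3}\right).$$

Theorems 2 and 3 are proved in Appendix E.1. For comparison, we record a lower bound that follows from known fingerprinting arguments. Appendix E.2 gives the proof for completeness.

**Theorem 4.** Let $G,M,\rho,U$ be suitable absolute constants, $\alpha\le1/6$ and $\delta\le\epsilon^2/d$. Suppose an $(\epsilon,\delta)$-ICRL-DP protocol finds an $\alpha$-SOSP with probability at least $1-\alpha^2$ on every instance. Then $n\ge\sqrt d/(54\,\alpha\sqrt m\,\epsilon)$.

**Remark 3.** For fixed $\alpha\le1/6$, Theorems 3 and 4 determine the sample size per client as $\tilde\Theta(1+\sqrt d/(\sqrt m\,\epsilon))$, the cost of one private mean estimate. The dependence on $\alpha$ remains open: the upper bound has $\alpha^{-15/4}$ and $\alpha^{-3}$, while the lower bound has $\alpha^{-1}$.

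## A Related Work

**Private Stochastic Optimization** The closest work is Tao et al. (2025), from which we take the distributed problem and the design of repeated attempts with a movement test. Ganesh et al. (2023) and Liu & Talwar (2024) also obtain private SOSP guarantees. All three use gradient differences whose sensitivity is controlled by per-sample smoothness. Kornowski et al. (2025) allow non-smooth losses, but target Goldstein stationarity, a first-order notion.

**Finding Second-Order Stationary Points** Jin et al. (2021) give the $\tilde O(d\alpha^{-4})$ bound for general oracles. We use their idea of varying the perturbation along the bottom eigenvector. Daneshmand et al. (2018) use sampling noise to escape, assuming a lower bound on its second moment along that eigenvector. Movement tests with averaged outputs appear in Fang et al. (2019) and Li & Lin (2023). Undamped momentum and the trapezoid argument in Lemma 5 follow Marumo & Takeda (2024). The first step of Lemma 1 adapts the Lyapunov–Perron method from stable manifold theory.

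**Multiplicative and Heavy-Tailed Noise** Stabilization by multiplicative noise is classical, and Ziyin et al. (2021) study it for SGD. Proposition 1 applies that mechanism at the noise levels set by privacy. Random weights come from the multiplier bootstrap (Wu, 1986). Heavy tails have been linked to escape from basins (Şimşekli et al., 2019). Our use of them, to keep sampling noise from cancelling a perturbation, appears to be new.

## B Useful Facts

**Fact 1** (Concentration). Let $\iota\ge3$. Each of the following holds with probability at least $1-e^{-\iota}$.

- For independent vectors with $\|y_i\|\le G$, we have $\|\sum_{i\le B}(y_i-\mathbb Ey_i)\|\le2G\sqrt{B\iota}$.
- For fixed vectors with $\|y_i\|\le G$ and independent standard normals $Z_i$, we have $\|\sum_{i\le B}Z_iy_i\|\le2G\sqrt{B\iota}$.
- For $Z\sim\mathcal N(0,\mathbf I_d)$, we have $\|Z\|\le2\sqrt{d\iota}$.

The first follows from McDiarmid's inequality and the others from Gaussian concentration.

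**Fact 2** (Poisson Formula). For a standard Cauchy variable $\mathsf C$, $s\ge0$ and $\ell>0$,

$$\mathbb E\ln\big((y+s\mathsf C)^2+\ell^2\big)=\ln\big(y^2+(\ell+s)^2\big).$$

This is the Poisson integral of the harmonic function $\zeta\mapsto\ln|\zeta+i\ell|^2$ on the upper half-plane.

**Fact 3** (Gaussian Mechanism; Dwork & Roth, 2014, Theorem A.1). Let $\epsilon,\delta\in(0,1)$. Adding independent Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ to each coordinate of a query with $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-DP.

## C Omitted Proof in Section 3

*Proof of Proposition 1.* Let $y$ denote the first coordinate of $x$, and let $a=4\eta/\sqrt B\le1$. For $z$ uniform on $\{\pm1\}$, define

$$f(x;z)=\frac{\cos y}{200}+z\int_0^y\operatorname{clip}_{[-1,1]}(s/a)\,ds.$$

Then $F(x)=\cos(y)/200$, and no point with $|y|\le1$ is a $10^{-6}$-SOSP. While $|y_t|\le a$, the update is

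$$y_{t+1}=(1+c_t-S_t/4)\,y_t-\eta\xi_{t,1}.$$

Here $c_t\in[0,1/200]$ is determined by $y_t$. The variable $S_t=B^{-1/2}\sum_iz_{t,i}$ is symmetric, with $\mathbb ES_t^2=1$ and $\mathbb ES_t^4\le3$.

For all real $h$,

$$\tfrac12\big(|1+h|^{1/2}+|1-h|^{1/2}\big)\le1-h^2/8+h^4/4.$$

For $|h|\le1$ this follows from the binomial series. For $|h|\ge1$ the left side is at most $|h|^{1/2}\le7/8+h^4/8$. Taking $h=S_t/(4+4c_t)$ gives, conditionally on the past,

$$\mathbb E|1+c_t-S_t/4|^{1/2}\le1.0025\,(1-0.0077+0.0030)<1.$$

Thus $|y_t|^{1/2}$ increases in expectation by at most $\sqrt{\eta r}$ per step until $|y_t|>a$. Restarts only decrease it. By optional stopping, the probability of leaving $[-a,a]$ within $T$ steps is at most $T\sqrt{\eta r/a}=\frac T2(r\sqrt B)^{1/2}$. ∎

## D Omitted Proofs in Section 4

### D.1 Proof of Lemma 1

Translate so that $\tilde x=0$, and let $H=\nabla^2F(0)$. The matrix $A=2\mathbf I_d-\eta H$ has spectrum in $[1,3]$.

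Let $x_t$ and $x'_t$ be the trajectories of $\phi$ and $\phi'$. Both stay in the ball of radius $R$. Put

$$D_t=x_t-x'_t,\qquad D_{-1}=D_0=0,\qquad \Delta=\|\phi-\phi'\|_1,\qquad N_1=N/\iota.$$

Define polynomials by $P_0=0$, $P_1=1$ and $P_{j+1}(a)=aP_j(a)-P_{j-1}(a)$. They satisfy $P_j(\zeta+\zeta^{-1})=\sum_{i=0}^{j-1}\zeta^{j-1-2i}$. Hence, for $\lambda>0$ and $1\le a\le2\cosh\lambda$,

$$|P_j(a)|\le\frac{\sinh(j\lambda)}{\sinh\lambda}\le je^{j\lambda}.\tag{8}$$

**Step 1: The trajectories are close for $N_1$ rounds.** By (3) and the Lipschitz continuity of the Hessian, for $0\le t<N$,

$$D_{t+1}-AD_t+D_{t-1}=h_t,\qquad\|h_t\|\le\frac{\|D_t\|}{\iota N^2}+\frac RN\|\phi_t-\phi'_t\|.\tag{9}$$

Let $\nu=1/N_1$, and let $\Pi$ project onto the eigenspaces of $A$ with eigenvalue greater than $2\cosh\nu$. Solving (9) gives $D_t=\sum_{i<t}P_{t-i}(A)h_i$. By (8),

$$\|(\mathbf I_d-\Pi)D_t\|\le N\sum_{i<t}e^{\nu(t-i)}\|h_i\|.\tag{10}$$

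For the other component, let $a_i=\|\Pi D_i\|$. Equation (9) gives

$$2\cosh(\nu)\,a_i-a_{i+1}-a_{i-1}\le\|h_i\|.$$

Fix $1\le t<N$, multiply this by $k_i=e^{-\nu|i-t|}$, and sum over $0\le i<N$. We have $2\cosh(\nu)k_i-k_{i+1}-k_{i-1}=2\sinh(\nu)\mathbb 1_{i=t}$. Using $a_{-1}=a_0=0$ and $a_N\le2R$, we obtain

$$2\sinh(\nu)\,a_t\le\sum_{i<N}e^{\nu(t-i)}\|h_i\|+2Re^{\nu(t-N+1)}.\tag{11}$$

Let $\mu=\max_{t<N}e^{-\nu t}\|D_t\|$. Combining (9)–(11) with $\sinh\nu\ge\nu$ and $\nu N=\iota$ yields

$$\mu\le2N\sum_{i<N}e^{-\nu i}\|h_i\|+NRe^{-\iota}\le\frac{2\mu}\iota+2R\Delta+NRe^{-\iota}.$$

Therefore $\mu\le4R\Delta+2NRe^{-\iota}$, and

$$\|D_t\|/R\le\min\{2,\ 11\Delta+6Ne^{-\iota}\}\qquad\text{for }t\le N_1.\tag{12}$$

**Step 2: Construction of the vectors $v_t$.** Define $\lambda>0$ by $2\cosh\lambda=\|A\|$, so that $Av=2\cosh(\lambda)v$. With $k=N/\iota^2$, we have

$$2\cosh(1/k)-2\le2/k^2\le\eta\sqrt{\rho\alpha}/2.$$

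Since the anchor is unstable, $\lambda\ge1/k$, and so $N_1\lambda\ge\iota$.

Let $c_j=\sinh(j\lambda)/\sinh\lambda$. This sequence is increasing, $c_j\ge e^{(j-1)\lambda}$, and $\|P_j(A)\|\le c_j$ by (8). The inequality $\sinh(j\lambda)\ge\sinh((j-i)\lambda)\cosh(i\lambda)$ also gives $c_{j-i}c_i\le i\,c_j$.

Put $A_t=2\mathbf I_d-\eta\nabla^2F(x'_t)$, so that $\|A_t-A\|\le1/(\iota N^2)$. Define $y_0=0$, $y_1=v$ and

$$y_{j+1}=A_{N_1+1-j}\,y_j-y_{j-1}\qquad(1\le j\le N_1).$$

Then

$$y_j=c_jv+\sum_{i=1}^{j-1}P_{j-i}(A)\,(A_{N_1+1-i}-A)\,y_i.$$

If $\|y_i\|\le2c_i$ for all $i<j$, the sum has norm at most $\sum_{i<j}2ic_j/(\iota N^2)\le c_j/4$. By induction, $\|y_j-c_jv\|\le c_j/4$ for all $j\le N_1+1$.

Set $v_t=y_{N_1+1-t}/c_{N_1+1}$ for $t\le N_1$, and $v_t=0$ afterwards. These vectors do not depend on $\phi$. They satisfy $\|v_t\|\le2$, $\langle v_0,v\rangle\ge3/4$, $\|v_{N_1}\|\le e^{-\iota}$, and

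$$v_{t-1}-A_tv_t+v_{t+1}=0\qquad(1\le t\le N_1).\tag{13}$$

**Step 3: Summation by parts.** Expanding $\nabla F$ around $x'_t$ gives

$$D_{t+1}-A_tD_t+D_{t-1}=-\frac RN(\phi_t-\phi'_t)+q_t,\qquad\|q_t\|\le\frac{\|D_t\|^2}{2\iota N^2R}.$$

Take the inner product with $v_t$ and sum over $0\le t\le N_1$. By (13), the left side equals $\langle v_{N_1},D_{N_1+1}\rangle$, which has magnitude at most $2Re^{-\iota}$. Hence

$$\Big|\sum_t\langle v_t,\phi_t-\phi'_t\rangle\Big|\le2Ne^{-\iota}+\frac1\iota\max_{t\le N_1}\frac{\|D_t\|^2}{R^2}.$$

By (12), the maximum is at most $242\min\{\Delta,\Delta^2\}+24Ne^{-\iota}$. The lemma follows for $\iota\ge1000$. ∎

### D.2 Proof of Lemma 2

Write $\bar a_i=a_i-\mathbb Ea_i$. Conditionally on the $a_i$, the variable $3\sum_iw_ia_i$ is Cauchy with scale $3(\sum_ia_i^2)^{1/2}$. By Fact 2,

$$\mathbb E\ln\big((y+X)^2+\ell^2\big)\ge\mathbb E\ln\Big(\big(y+\textstyle\sum_i\bar a_i\big)^2+\ell^2+9\sum_ia_i^2\Big).$$

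We remove the variables one at a time. By independence, it suffices to show that for a single variable $a$, all $y$ and all $q\ge\ell^2$,

$$\mathbb E\ln\big((y+\bar a)^2+q+9a^2\big)\ge\ln(y^2+q).\tag{14}$$

Let $V=y^2+q$ and $h=(2y\bar a+9a^2)/V$. The argument of the logarithm on the left is at least $V(1+h)$. Since $2|y|/V\le1/\ell$ and $|\bar a|\le2\ell/5$, we have $h\ge-2/5$. In this range $\ln(1+h)\ge h-h^2$. Finally,

$$\mathbb Eh=\frac{9\,\mathbb Ea^2}V,\qquad\mathbb Eh^2\le\frac{8y^2\,\mathbb Ea^2+162\,\mathbb Ea^4}{V^2}\le\frac{8\,\mathbb Ea^2}V,$$

where we used $162a^2\le8\ell^2$. This proves (14). ∎

### D.3 Proof of Lemma 3

Let $\mathbb P_0$ be the law of an attempt in which the weights are drawn once, without the admissibility test. The actual law is $\mathbb P_0(\cdot\mid\mathcal A)$, where $\mathcal A$ is the event that the weights are admissible.

Put $\Theta=\iota^4N\le T$. Since $\mathbb P_0(\theta_t>u)\le1/u$, we have $\mathbb E_0\min\{\theta_t,\Theta\}\le1+\ln\Theta\le\iota$. Markov's inequality and a Gaussian tail bound give

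$$\mathbb P_0(\mathcal A^c)\le\iota^{-3}+2NBe^{-\iota^2/2}\le2\iota^{-3}.\tag{15}$$

Let $\mathcal G$ be the event that $\|p\|\le2/\sqrt\iota$ and, for all $t<N$,

$$\|Je_t\|\le2(1+3\theta_t)G\sqrt{\iota/B},\qquad\|\xi_t\|\le2r\sqrt{d\iota}.$$

Apply Fact 1 in each round, conditionally on the past. For the weighted sum, also condition on the batch. This gives $\mathbb P_0(\mathcal G^c)\le4Ne^{-\iota}$.

On $\mathcal A\cap\mathcal G$, condition (5) implies

$$\|e\|_1\le\frac{8\iota^{9/2}G}{\chi\sqrt B}\le s:=\frac1{\iota d^{1/4}}.\tag{16}$$

Hence $\|\phi\|_1\le s+4/\sqrt\iota\le1/8$ on this event. Conditioning on $\mathcal A$ at most doubles the probability of $\mathcal G^c$. ∎

### D.4 Proof of Lemma 4

We keep the notation of Appendix D.3. Let $\mathcal B$ be the event that $\phi$ is confined and $\|e\|_1\le s$. We will show that

$$\mathbb P_0(\mathcal B)\le1-c\,\iota^{-2}\tag{17}$$

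for an absolute constant $c>0$. This suffices. By (15) and (16), the actual escape probability is at least

$$\mathbb P_0(\mathcal A\cap\mathcal G)-\mathbb P_0(\mathcal B)\ge c\iota^{-2}-2\iota^{-3}-4Ne^{-\iota}\ge\iota^{-3}.$$

**Step 1: Reduction to one dimension.** Write $p=p^\perp+\beta v$ with $p^\perp\perp v$. Condition on $p^\perp$ and on the whole sequence $(\xi_t)$. By (6), the pair $(\beta,e)$ then determines $\phi$.

If no pair with $\|e\|_1\le s$ gives a confined sequence, the conditional probability of $\mathcal B$ is zero. Otherwise, fix one such deterministic pair $(\beta',e')$ and take the vectors $v_t$ that Lemma 1 assigns to it. Define

$$Y_t=\langle v_0,v\rangle(\beta-\beta')-\sum_{i<N}\langle v_i,e'_i\rangle+\sum_{i<t}\langle v_i,e_i\rangle.$$

Thus $Y_N=\sum_t\langle v_t,\phi_t-\phi'_t\rangle$. Note that $3Ne^{-\iota}\le s^2$ by (5).

On $\mathcal B$, the linear bound in Lemma 1 gives

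$$\tfrac34|\beta-\beta'|-4s\le|Y_N|\le\tfrac14\big(|\beta-\beta'|+2s\big)+s^2.$$

Hence $|\beta-\beta'|\le10s$ and $\|\phi-\phi'\|_1\le12s$. The quadratic bound now gives

$$|Y_N|\le\ell:=40s^2\qquad\text{on }\mathcal B.\tag{18}$$

**Step 2: The process starts far from zero.** The variable $Y_0$ is Gaussian with standard deviation at least $3/(4\iota\sqrt d)=3\iota\ell/160$. For large $\iota$, we therefore have $|Y_0|\ge10\ell$ with probability at least $1/2$. Condition further on any $\beta$ for which this holds.

**Step 3: The process cannot reliably reach zero.** Let $\Psi(y)=\ln(1+y^2/\ell^2)$. Under $\mathbb P_0$, the records and weights of round $t$ are independent of the earlier rounds and of everything we conditioned on. Given the past, $Y_{t+1}-Y_t$ has the form of $X$ in Lemma 2, with

$$a_i=\frac{\langle v_t,g(x_t;z_{t,i})\rangle}{JB},\qquad|a_i|\le\frac{2G}{JB}\le\frac\ell5.$$

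Here we used that the distributions of the records average to $\mathcal D$. Consequently,

$$\mathbb E_0[\Psi(Y_N)-\Psi(Y_0)]\ge0.\tag{19}$$

Let $w_*=\max_{t,i}|w_{t,i}|$. By (4) and (5),

$$\frac{|Y_N-Y_0|}\ell\le\frac{6G(1+w_*)}{\chi\ell}\le B(1+w_*).$$

Since $\sqrt{1+(y+h)^2}\le(1+|h|)\sqrt{1+y^2}$, it follows that

$$\Psi(Y_N)-\Psi(Y_0)\le\Xi:=2\ln\big(1+B(1+w_*)\big).$$

Each weight is standard Cauchy, so $\mathbb P_0(w_*>u)\le NB/u$. As $NB\le e^\iota$, we get $\mathbb E_0\Xi^2\le C\iota^2$ for an absolute constant $C$.

Let $q$ be the conditional probability that $|Y_N|>\ell$. On the complementary event, $\Psi(Y_N)-\Psi(Y_0)\le\ln2-\ln101<-3$. By (19) and Cauchy–Schwarz,

$$3(1-q)\le\sqrt{C\iota^2q}.$$

Thus $q\ge\min\{1/2,\ 2/(C\iota^2)\}$. Together with (18) and Step 2, this proves (17) for each value of $p^\perp$ and $(\xi_t)$. Averaging over these values completes the proof. ∎

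### D.5 Proof of Lemma 5

Let $V=R/N=\eta J$. Suppose $\tau$ is the first index with $\|u_\tau\|>V$. The new anchor is $x^+=x_{\tau-1}+u_\tau/2$. For $t\le\tau-2$, the trapezoid rule gives

$$F(x_{t+1})-F(x_t)\le\tfrac12\langle\nabla F(x_t)+\nabla F(x_{t+1}),u_{t+1}\rangle+\rho V^3/12.$$

For the last half step, smoothness gives

$$F(x^+)-F(x_{\tau-1})\le\tfrac12\langle\nabla F(x_{\tau-1}),u_\tau\rangle+\|u_\tau\|^2/(8\eta).$$

Add these inequalities and substitute $\nabla F(x_t)=(u_t-u_{t+1})/\eta-J\phi_t$:

$$\begin{aligned}F(x^+)-F(\tilde x)&\le\frac12\sum_{t<\tau}\langle\nabla F(x_t),u_t+u_{t+1}\rangle+\frac{\|u_\tau\|^2}{8\eta}+\frac{\rho RV^2}{12}\\&\le-\frac{3\|u_\tau\|^2}{8\eta}+J\|\phi\|_1\|u_\tau\|+\frac{V^2}{12\eta}\\&\le-\frac{V^2}{6\eta}=-\frac{R\chi}6.\end{aligned}$$

Now suppose the attempt does not escape. Then all iterates, and hence $\bar x$, lie within $R$ of $\tilde x$. Summing the updates gives

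$$\Big\|\frac1N\sum_{t<N}\nabla F(x_t)\Big\|\le\frac{\|u_N\|}{\eta N}+\frac{J\|\phi\|_1}N\le\frac{9\chi}8.$$

By Taylor expansion around $\bar x$, this average differs from $\nabla F(\bar x)$ by at most

$$\frac\rho{2N}\sum_{t<N}\|x_t-\bar x\|^2\le\frac{\rho R^2}2=\frac\chi{2\iota}.$$

Hence $\|\nabla F(\bar x)\|\le2\chi$. ∎

### D.6 Proof of Theorem 1

Every attempt uses fresh records and randomness, so Lemmas 3 and 4 hold conditionally on the past. There are at most $T/N$ attempts. The probability that any of them has $\|\phi\|_1>1/8$ is therefore at most $8Te^{-\iota}$.

At an unstable anchor, all $Q$ attempts fail to escape with probability at most $(1-\iota^{-3})^Q\le e^{-\iota}$. By (5), the probability that any of these bad events occurs is at most $9Te^{-\iota}\le\omega$.

Suppose none occurs. By Lemma 5, $K$ escapes would decrease $F$ by more than $U$. Thus some phase returns a point $\bar x$, and its anchor is not unstable. Lemma 5 and (3) give $\|\nabla F(\bar x)\|\le\alpha$ and

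$$\lambda_{\min}(\nabla^2F(\bar x))\ge-\sqrt{\rho\alpha}/2-\rho R\ge-\sqrt{\rho\alpha}.$$

The bound on $T$ follows from (2). ∎

## E Omitted Proofs in Sections 5 and 6

### E.1 Proof of Theorems 2 and 3

**Privacy.** Each client splits its records in advance into blocks of size $b$ and uses the $k$-th block in the $k$-th round overall. A record thus enters at most one message. Given the preceding transcript and the weights, that message has sensitivity at most $2WG/b$. It is $(\epsilon,\delta)$-DP by Fact 3. The earlier transcript does not depend on the record, and the later transcript depends on it only through this message.

**Accuracy.** The averaged noise is $\mathcal N(0,r^2\mathbf I_d)$. By (7),

$$r\le\frac{12\,\iota^5NG\sqrt{\ln(1.25/\delta)}}{\sqrt m\,b\epsilon}\le\frac\chi{\iota\sqrt d}.$$

The batch size $B=mb$ satisfies the first condition in (5). Both $T$ and $B$ are polynomially bounded in $\iota$ and the problem parameters, so the last condition holds for some $\iota$ of logarithmic size.

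Theorem 1 now applies. Since $N=\tilde O(\alpha^{-1/4})$ and $T=\tilde O(\alpha^{-7/4})$, each client needs

$$Tb=\tilde O\left(\frac1{\alpha^{7/4}}+\frac{\sqrt d}{m\,\alpha^{15/4}}+\frac{\sqrt d}{\sqrt m\,\epsilon\,\alpha^3}\right)$$

records. Solving for $\alpha$ proves Theorem 3. For $m=1$ the first term is dominated by the second, which gives Theorem 2. ∎

### E.2 Proof of Theorem 4

We combine the fingerprinting lemma of Bun et al. (2017) with a per-client score bound in the style of Cai et al. (2024).

Let $h(x)=2\sqrt{1+\|x\|^2}$ and $f(x;z)=h(x)-\langle z,x\rangle/\sqrt d$ for $z\in\{\pm1\}^d$. With $x_{\rm init}=0$, Assumptions 1 and 2 hold with absolute constants. Draw $\mu$ uniformly from $[-1,1]^d$, and give all clients records with independent coordinates and mean $\mu$.

If the protocol outputs $\hat x$, let $\hat\mu$ be the projection of $\sqrt d\,\nabla h(\hat x)$ onto $[-1,1]^d$. The accuracy guarantee implies $\mathcal E:=\mathbb E\|\hat\mu-\mu\|^2\le5\alpha^2d\le d/6$.

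Let $S_j=\sum_i(z_{j,i}-\mu)$ and $S=\sum_jS_j$. For each coordinate $k$, differentiating the likelihood gives

$$\mathbb E[\hat\mu_kS^{(k)}\mid\mu]=(1-\mu_k^2)\,\partial_{\mu_k}\mathbb E[\hat\mu_k\mid\mu].$$

Integrating by parts and summing over $k$, we obtain

$$\mathbb E\langle\hat\mu-\mu,S\rangle=2\,\mathbb E\langle\hat\mu,\mu\rangle\ge d/3-\mathcal E\ge d/6.\tag{20}$$

Now fix $\mu$. Let $\mathcal T$ be the transcript, $\bar S_j=\mathbb E[S_j\mid\mathcal T]$ and $V_j=\mathbb E\|\bar S_j\|^2$. The likelihood of a transcript factors over the clients, so their datasets are independent given $\mathcal T$. Hence, for $j\ne k$,

$$\mathbb E\langle\bar S_j,\bar S_k\rangle=\mathbb E\langle S_j,S_k\rangle=0.$$

We have $V_j=\sum_i\mathbb EX_i$, where $X_i=\langle\bar S_j,z_{j,i}-\mu\rangle$ and $|X_i|\le4nd$. Define $X'_i$ in the same way, but compute the transcript after replacing $z_{j,i}$ by an independent copy. Then $\mathbb EX'_i=0$ and $\mathbb E|X'_i|\le\sqrt{V_j}$.

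Applying DP to the positive and negative parts gives $\mathbb EX_i\le2\epsilon\sqrt{V_j}+8nd\delta$. Therefore $V_j\le2n\epsilon\sqrt{V_j}+8n^2\epsilon^2$, and so $\sqrt{V_j}\le4n\epsilon$.

The output is a function of $\mathcal T$. By (20) and Cauchy–Schwarz,

$$d/6\le\sqrt{\mathcal E}\cdot4\sqrt m\,n\epsilon\le4\sqrt5\,\alpha\sqrt{dm}\;n\epsilon.$$

Rearranging gives $n\ge\sqrt d/(54\,\alpha\sqrt m\,\epsilon)$. ∎
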